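\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{clm}{Claim}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Marketing Any Fixed Number of Products with Negative Externalities: The Best Product Can Win a Constant Share of Every Undirected Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers $k$ ranked products to the $n$ consumers of a social network, one consumer at a time. Each consumer buys the product that is least common among her neighbors, breaking ties in favor of the better product. Cao, Chen and Wang studied the case $k=2$, and asked what happens with more products or on directed networks. We prove that for every fixed $k$, every undirected network has a schedule that sells the best product to a constant fraction of the consumers. If no consumer is isolated, some schedule does the same for the second-best product. Both schedules can be found in polynomial time, and no other product has such a guarantee. In contrast, regret-proof schedules, which always exist for two products, need not exist for any $k\ge3$, and deciding their existence is NP-complete. For two products, we also show that the better one can be sold to half of the consumers of any directed network.
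\end{abstract}

\section{Introduction}
A consumer who buys a good in order to stand out values it less once her friends own it. A seller of several such goods therefore faces an awkward situation. Every sale of the most profitable product turns some of the buyer's friends away from it, and these friends come back only after the other products have spread among their own friends. The order in which consumers are approached determines how much of the market is spent on winning them back.

With two products, any purchase of the unwanted product moves all neighbors of the buyer towards the wanted one. With three or more, a consumer comes back only when \emph{every} rival product has caught up in her neighborhood, and the seller cannot dictate which rival a buyer picks. It is then unclear whether scheduling can secure any positive share of the market. The main purpose of this paper is to prove that, on undirected networks, it can.

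\bigskip\noindent{\bf Motivation and related work}\quad
Chierichetti, Kleinberg and Panconesi \cite{ckp} studied how to order the decisions of a network between two products with positive externalities; see also \cite{hms}. Cao, Chen and Wang \cite{ccw} introduced the counterpart for negative externalities. For two products on a connected undirected network, they showed that the better product can be sold to $n/2$ consumers and the other to $n/3$. They also showed that some schedule always ends in a Nash equilibrium. Their paper closes by asking what happens with three or more products, or on directed networks. This is the question we address.

Their sales guarantees come from two schedules in which consumers make opposite choices. A tie is passed by taking two adjacent tied consumers in opposite orders. This step is specific to two products, and we know of no earlier linear guarantee for any $k\ge3$.

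Other work on negative externalities concerns prices \cite{bkmx,cchw}, or equilibria without regard to the order of decisions. In particular, Kun, Powers and Reyzin \cite{kpr} study anti-coordination with $k$ actions. They show that equilibria of undirected networks are easy to find, while the existence of strict equilibria, or of equilibria in directed networks, is NP-hard to decide. Caragiannis and Rathi \cite{cr} optimize the order of greedy agents in several other problems, with social welfare as the objective.

\bigskip\noindent{\bf Model formulation}\quad
The market is a simple graph $G=(V,E)$ whose $n$ nodes are the consumers. It is undirected, except in Subsection~\ref{sec:dir}. The products are $1,2,\ldots,k$, where $k\ge2$, listed from best to worst. Consumer $u$ values product $j$ at $w_j-x_j(u)$, where $1>w_1>\cdots>w_k>0$ and $x_j(u)$ is the number of her neighbors who currently own $j$. For $k=2$, consumers behave exactly as in \cite{ccw}, where products 1 and 2 are called $\mathcal Y$ and $\mathcal N$.

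\medskip\noindent{\em Rebels.}\quad
When consumer $u$ is asked, she buys the product $j$ that minimizes $x_j(u)$, taking the smallest such $j$ in case of a tie. Her purchase is final.

\medskip\noindent{\em Scheduling.}\quad
A {\em partial schedule} is a sequence of distinct consumers, who are asked in that order. It is a {\em schedule} if it contains all of $V$, and the resulting purchases form its {\em outcome}. To {\em schedule} a consumer is to append her to the sequence. Any partial schedule can be completed arbitrarily, so partial schedules suffice for lower bounds on sales.

\medskip\noindent{\em Equilibrium.}\quad
An assignment of products to all consumers is {\em stable} if each consumer, asked again with the other purchases fixed, would choose the product she has. These assignments are the pure Nash equilibria of the market. A schedule is {\em regret-proof} if its outcome is stable.

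\bigskip\noindent{\bf Results and contribution}\quad
Put
\[
c_k=(128k^2)^{-2(k-1)},\qquad c_k'=(32k^22^k)^{-2(k-1)} .
\]
Our main result is that every undirected network has a schedule with at least $c_kn$ sales of product 1. More generally, any given product $p$ can be sold to at least $c_k(n-(p-1)\alpha)$ consumers, where $\alpha$ is the independence number (Theorem~\ref{th:main}). If there is no isolated node, product 2 can be sold to at least $c_k'n/2$ consumers (Theorem~\ref{th:second}). The schedules are found in $n^{O(k)}$ time. On a star, no product $p\ge3$ is ever bought. So for each fixed $k$, a product has a linear guarantee on connected undirected networks if and only if it is one of the two best. The constants are small, and we have not tried to optimize them.

The proof compares two trial schedules, as in \cite{ccw}, but they do not mirror each other. Suppose that a batch of sales in one of them forces a much larger set of consumers to be spent on rival products. We show that in the other schedule, a good part of this set is shielded from one rival. We can then sell to that part by induction on the number of rivals, and exchange the roles of the schedules.

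The equilibrium theorem of \cite{ccw} does not extend. For every fixed $k\ge3$ there is a connected undirected network with no regret-proof schedule, and deciding whether one exists is NP-complete (Theorems~\ref{th:none} and~\ref{th:np}). Finally, for $k=2$, the tight guarantee of $n/2$ for product 1 extends to all directed networks (Theorem~\ref{th:dir}). We do not settle directed networks with $k\ge3$.

\section{Maximization}\label{sec:max}
Fix the product $p$ that the seller wants to sell, and call the other products {\em rivals}. For $S\subseteq V$, let $d_S(u)$ be the number of neighbors of $u$ in $S$. Given a partial schedule, the {\em slack} of an unscheduled consumer $u$ against a rival $j$ is
\[
s_j(u)=\begin{cases}x_j(u)-x_p(u)&\text{if }j>p,\\ x_j(u)-x_p(u)-1&\text{if }j<p.\end{cases}
\]
We call $u$ {\em keen} if all her slacks are nonnegative. Her {\em deficit} is $\max\{0,-\min_j s_j(u)\}$. The behavior of consumers enters through two facts.
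\begin{itemize}
\item[(F1)] When a neighbor of $u$ buys $p$, every slack of $u$ falls by one. When a neighbor buys a rival $j$, the slack $s_j(u)$ rises by one and the others do not change.
\item[(F2)] A keen consumer buys $p$. Any other consumer buys a rival against which her slack is negative.
\end{itemize}

\subsection{Restoring the demand}
Given nonnegative integers $t(u)$, call a set $M$ of consumers {\em $t$-sparse} if $d_M(u)<t(u)$ for all $u\in M$. If $t$ gives the current deficits and we schedule a $t$-sparse set in any order, then none of its members buys $p$. Indeed, the lowest slack of each member $u$ rises by less than $t(u)$ before her turn.

We use the following standard fact, which goes back to Lov\'asz \cite{lov}.

\begin{lemma}\label{lem:split}
For any integer $q\ge1$, a set $S\subseteq V$ can be split in polynomial time into $q$ parts so that every $u\in S$ has at most $d_S(u)/q$ neighbors in her own part.
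\end{lemma}
\begin{proof}
Move any violating node to a part where she has the fewest neighbors. Each move reduces the number of links inside the parts.
\end{proof}

The next lemma makes everybody keen again, at a cost comparable to that of a single sparse set. A set function $f$ is {\em subadditive} if $f(S\cup S')\le f(S)+f(S')$ for all $S,S'$.

\begin{lemma}\label{lem:restore}
Let $W$ be a set of unscheduled consumers, with current deficits $t$. Let $f$ be a nonnegative, monotone and subadditive function on subsets of $W$. Put $\lambda=4k$ if $f(S)=|S|$ for all $S$, and $\lambda=k2^k$ in general. Then we can schedule a set $Z\subseteq W$ so that
\begin{itemize}
\item[(i)] no member of $Z$ buys $p$, and afterwards all members of $W\setminus Z$ are keen;
\item[(ii)] $Z$ contains a $t$-sparse set $Z'$ with $f(Z)\le\lambda f(Z')$.
\end{itemize}
The sets and the order are found with $2^k(kn)^{O(1)}$ steps and evaluations of $f$.
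\end{lemma}
\begin{proof}
Suppose first that $f(S)=|S|$. Scan $W$ in nonincreasing order of $t$, and schedule each consumer who is not keen when she is scanned. Nobody buys $p$, so slacks only rise and (i) holds.

Let $j$ be the rival bought most often in $Z$, and let $C\subseteq Z$ be its set of buyers. By (F1) and (F2), each $u\in C$ has fewer than $t(u)$ earlier neighbors in $C$. Give each link $uv$ inside $C$ the weight $1/\min\{t(u),t(v)\}$. The minimum is attained at the later end, so the total weight is at most $|C|$. For $S\subseteq C$, let $\Phi(S)$ be $|S|$ minus the weight of the links inside $S$. Placing nodes greedily, split $C$ into two parts with at most half of the weight inside the parts. One part $S$ then has $\Phi(S)\ge|C|/4$. As long as some $u\in S$ has $d_S(u)\ge t(u)$, delete her. This removes weight at least one, so $\Phi$ does not fall. We end with a $t$-sparse set $Z'$ of size at least $|C|/4\ge|Z|/(4k)$.

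Now let $f$ be general. The {\em type} of an unscheduled member $u$ of $W$ is the current set of rivals $j$ with $s_j(u)<0$. Treat the nonempty sets $J$ of rivals in nonincreasing order of size, as follows. Let $W_J$ consist of the consumers whose current type is $J$, and put $q(u)=-\sum_{j\in J}s_j(u)$ for $u\in W_J$. Choose $Q\subseteq W_J$ with
\begin{equation}\label{eq:kernel}
d_Q(u)<q(u)\ \text{ for }u\in Q,\qquad d_Q(u)\ge q(u)\ \text{ for }u\in W_J\setminus Q.
\end{equation}
Such a set is found by a potential argument like that of Favaron \cite{fav}: adding or deleting a node that violates (\ref{eq:kernel}) raises $\sum_{u\in Q}\bigl(q(u)-\frac12-\frac12d_Q(u)\bigr)$ by at least $\frac12$.

Schedule $Q$. Each $u\in Q$ sees fewer than $q(u)$ new purchases before her turn. She therefore still has a negative slack, and buys a product in $J$. Each $u\in W_J\setminus Q$ thus sees at least $q(u)$ new purchases of products in $J$, so her type becomes a proper subset of $J$. Types never grow, and all proper supersets of $J$ were eliminated earlier. Hence type $J$ never occurs again, and (i) holds at the end.

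The set $Z$ is the union of fewer than $2^{k-1}$ sets $Q$. In each of them $d_Q(u)<q(u)\le(k-1)t(u)$, so Lemma~\ref{lem:split} splits it into $k-1$ sets that are $t$-sparse. By subadditivity, the most valuable of all these sets satisfies (ii).
\end{proof}

\subsection{Turning demand into sales}
To treat products 1 and 2 together, we count sales by tokens. Each consumer holds a set of tokens, and a token may have several holders. A token is {\em fresh} while none of its holders has been scheduled. It is {\em won} if its first scheduled holder buys $p$. We use two settings.
\begin{itemize}
\item[(T1)] Every consumer holds one token of her own. The number of tokens won is then the number of sales of $p$. Here $\lambda=4k$.
\item[(T2)] We have $p=1$, and the tokens are the nodes of an independent set $L$. Each is held by its neighbors. A node of $L$ is scheduled immediately when it is won, and in no other way. At that moment it has exactly one scheduled neighbor, who owns product 1, so it buys product 2. Here $\lambda=k2^k$.
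\end{itemize}
The automatic purchases in (T2) only raise slacks, and occur only right after a purchase of $p$. They are understood to be included whenever we extend a schedule. All other sets of consumers considered in this setting are disjoint from $L$.

Let $f_\pi(S)$ be the number of tokens that are fresh under the partial schedule $\pi$ and have a holder in $S$. This function is monotone and subadditive. In (T1) it equals $|S|$ on sets of unscheduled consumers. Put
\[K=32k\lambda .\]

Let $U$ be a set of consumers not scheduled by $\pi$, and let $R$ be a set of rivals. The triple $(\pi,U,R)$ is {\em admissible} if, under $\pi$, all members of $U$ are keen and
\begin{equation}\label{eq:shield}
s_j(u)\ge d_U(u)\quad\text{for all }u\in U\text{ and all rivals }j\notin R .
\end{equation}
If we extend $\pi$ by members of $U$, the slacks in (\ref{eq:shield}) never become negative. So these members buy only products in $R\cup\{p\}$.

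\begin{lemma}\label{lem:core}
In either setting, if $(\pi,U,R)$ is admissible, then $\pi$ can be extended by members of $U$ so that at least $K^{-2|R|}f_\pi(U)$ further tokens are won. The extension can be found in $n^{O(k)}$ time.
\end{lemma}

We prove existence here, and the time bound in Appendix~\ref{ap:time}. The proof is by induction on $r=|R|$ and, for fixed $r$, on $|U|$. If $r=0$, we schedule all of $U$, and all its members buy $p$. If $f_\pi(U)=0$, there is nothing to prove. Otherwise we run the following {\em round}.

Throughout the round, $f=f_\pi$ refers to the input schedule, and $f(S)$ is the {\em value} of $S$. The round maintains two trial schedules $\pi_0$ and $\pi_1$, \emph{whose subscripts are read modulo $2$}. The $i$-th pass of the loop is {\em stage} $i$, and Step~\ref{st:init} is stage 0.

\begin{algorithm}\label{alg}
{\em Input}: An admissible triple $(\pi,U,R)$ with $R\ne\emptyset$ and $f(U)>0$. {\em Output}: An extension of $\pi$ and a proper subset of $U$.
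\end{algorithm}
\hrule
\begin{enumerate}
\item\label{st:init} Choose $v\in U$ with $f(\{v\})>0$. Set $\pi_0\leftarrow\pi$, $\pi_1\leftarrow\pi$, and schedule $v$ in $\pi_0$.\\
Set $M_0\leftarrow\{v\}$, $B_0\leftarrow\{v\}$, $U_0\leftarrow U\setminus\{v\}$.
\item {\bf For} $i=1,2,\ldots$ {\bf do}
\item \quad Let $t_i(u)$ be the deficit of $u$ under $\pi_{i-1}$, for each $u\in U_{i-1}$.
\item\label{st:M} \quad Choose a $t_i$-sparse set $M_i\subseteq U_{i-1}$ whose value is at least half the largest possible.
\item\label{st:Z} \quad Schedule $M_i$ in $\pi_{i-1}$. Then apply Lemma~\ref{lem:restore} to $U_{i-1}\setminus M_i$, scheduling a set $Z_i$ in $\pi_{i-1}$.
\item \quad Set $U_i\leftarrow U_{i-1}\setminus(M_i\cup Z_i)$.
\item\label{st:stop} \quad {\bf If} $f(M_i)<Kf(M_{i-1})$ {\bf then} return $\pi_{i-1}$ and $U_i$.
\item\label{st:sell} \quad Choose $B_i\subseteq M_i$ and $j_i\in R$ as in Claim~\ref{cl:key}.\\
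\hspace*{1em}Extend $\pi_i$ by applying the induction hypothesis to $(\pi_i,B_i,R\setminus\{j_i\})$.
\item {\bf End-for}
\end{enumerate}
\hrule
\medskip

Thus $M_i$ is spent on rivals in one trial schedule, and a part of it is offered $p$ in the other. Nobody buys $p$ in Step~\ref{st:Z}. The round terminates because the positive values $f(M_i)$ grow geometrically until it stops. Claims~\ref{cl:inv} and~\ref{cl:key} are proved together, stage by stage.

\begin{clm}\label{cl:inv}
At the start of stage $i\ge1$, every $u\in U_{i-1}$ is unscheduled in both trial schedules, is keen under $\pi_i$, and satisfies $t_i(u)\le d_{B_{i-1}}(u)$.
\end{clm}
\begin{proof}
This is clear for $i=1$. Suppose it holds for $i$, and stage $i$ is completed. No member of $U_i$ has been scheduled. Step~\ref{st:Z} makes all of them keen under $\pi_{i-1}=\pi_{i+1}$. They were keen under $\pi_i$ before Step~\ref{st:sell}, and only members of $B_i$ buy $p$ in that step. By (F1), $t_{i+1}(u)\le d_{B_i}(u)$.
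\end{proof}

The next claim is the heart of the proof: it removes one rival.

\begin{clm}\label{cl:key}
If stage $i$ reaches Step~\ref{st:sell}, there are $B_i\subseteq M_i$ and $j_i\in R$ such that
\begin{itemize}
\item[(i)] all members of $B_i$ bought the same product in $\pi_{i-1}$, and it belongs to $R$;
\item[(ii)] $f(B_i)\ge f(M_i)/(4k)$;
\item[(iii)] $(\pi_i,B_i,R\setminus\{j_i\})$ is admissible.
\end{itemize}
\end{clm}
\begin{proof}
By Lemma~\ref{lem:split}, split $M_i$ into two parts so that each $u\in M_i$ has fewer than $t_i(u)/2$ neighbors in her own part. Call $u$ {\em bad} if $i\ge2$ and $t_{i-1}(u)\ge t_i(u)/2$.

The bad nodes of either part form a $t_{i-1}$-sparse subset of $U_{i-2}$. By the choice of $M_{i-1}$, this subset has value at most $2f(M_{i-1})$. So the set of all bad nodes has value at most $4f(M_{i-1})\le f(M_i)/2$, and the remaining nodes have value at least $f(M_i)/2$. Classify the remaining nodes by their part and by the product they bought in $\pi_{i-1}$. These products lie in $R$, so there are fewer than $2k$ classes. A most valuable class $B_i$ satisfies (i) and (ii).

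By Claim~\ref{cl:inv}, the members of $B_i$ are unscheduled and keen under $\pi_i$. All buyers of $p$ added to $\pi_i$ in this round lie in $U\setminus B_i$. Hence (\ref{eq:shield}) gives $s_j(u)\ge d_{B_i}(u)$ under $\pi_i$, for all $u\in B_i$ and all rivals $j\notin R$. For (iii), it remains to obtain the same inequality for one $j_i\in R$.

If $i=1$, then $t_1\le1$, so $M_1$ is independent and any $j_1\in R$ will do. If $i\ge2$, let $j_i\in R$ be the product that the members of $B_{i-1}$ bought in $\pi_{i-2}=\pi_i$. Consider $u\in B_i$. At the start of stage $i-1$, her slack against $j_i$ under $\pi_i$ was at least $-t_{i-1}(u)$. Since then, $\pi_i$ has been extended only by $M_{i-1}\cup Z_{i-1}$. None of these consumers bought $p$, and all of $B_{i-1}$ bought $j_i$. By Claim~\ref{cl:inv}, and because $u$ is not bad,
\[
s_{j_i}(u)\ \ge\ d_{B_{i-1}}(u)-t_{i-1}(u)\ \ge\ t_i(u)-t_{i-1}(u)\ >\ t_i(u)/2\ >\ d_{B_i}(u).\qedhere
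\]
\end{proof}

\begin{clm}\label{cl:gain}
If the round returns $\pi'$ and $U'$, then $\pi'$ wins at least $K^{-2r}f(U\setminus U')$ more tokens than $\pi$.
\end{clm}
\begin{proof}
Put $D_i=U\setminus U_i$. Scheduling $M_i$ does not increase deficits, so the set $Z_i'$ given by Lemma~\ref{lem:restore}(ii) is $t_i$-sparse. By the choice of $M_i$, we have $f(Z_i)\le\lambda f(Z_i')\le2\lambda f(M_i)$. Thus $f(M_i\cup Z_i)\le3\lambda f(M_i)$. For each completed stage $i\ge0$, geometric growth gives
\begin{equation}\label{eq:D}
f(D_i)\le3\lambda\sum_{h=0}^if(M_h)\le4\lambda f(M_i).
\end{equation}

When stage $i\ge1$ reaches Step~\ref{st:sell}, all token holders added to $\pi_i$ in this round lie in $D_{i-1}$. Therefore
\[
f_{\pi_i}(B_i)\ \ge\ f(B_i)-f(D_{i-1})\ \ge\ \frac{f(M_i)}{4k}-\frac{4\lambda f(M_i)}{K}\ =\ \frac{f(M_i)}{8k}.
\]
So stage $i$ wins at least $K^{-2(r-1)}f(M_i)/(8k)$ tokens in $\pi_i$. The same bound holds for stage 0, which wins $f(M_0)$ tokens.

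Suppose the round stops in stage $\ell$. Then $\pi'=\pi_{\ell-1}$ contains the tokens won in stage $\ell-1$. By (\ref{eq:D}) and the stopping rule,
\[
f(U\setminus U')=f(D_\ell)\le4\lambda f(M_{\ell-1})+3\lambda Kf(M_{\ell-1})\le4\lambda Kf(M_{\ell-1}).
\]
The claim follows, since $8k\cdot4\lambda K=K^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Let the round return $\pi'$ and $U'$. By Step~\ref{st:Z}, all members of $U'$ are keen under $\pi'$. All new buyers of $p$ lie in $U\setminus U'$, so (\ref{eq:shield}) holds for $\pi'$ and $U'$. Hence $(\pi',U',R)$ is admissible, and $|U'|<|U|$.

A token counted in $f(U)$ but not in $f(U\setminus U')$ is still fresh and has a holder in $U'$. So $f_{\pi'}(U')\ge f(U)-f(U\setminus U')$. Apply the induction hypothesis to $(\pi',U',R)$, and add the tokens from Claim~\ref{cl:gain}.
\end{proof}

\subsection{When product $p$ is the most profitable}
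If $R$ is the set of all rivals, then (\ref{eq:shield}) is vacuous. The constant $K^{-2(k-1)}$ equals $c_k$ in (T1) and $c_k'$ in (T2). In setting (T1), Lemma~\ref{lem:core} therefore says the following.

\begin{theorem}\label{th:demand}
Suppose that, after some partial schedule of an undirected network, each of $m$ unscheduled consumers would buy $p$ if asked next. Then an extension in which at least $c_km$ of them buy $p$ can be found in $n^{O(k)}$ time.\qed
\end{theorem}

\begin{theorem}\label{th:main}
For every undirected network, a schedule with at least $c_kn$ sales of product $1$ can be found in $n^{O(k)}$ time. For any given product $p$, a schedule with at least $c_k(n-(p-1)\alpha)$ sales of $p$ can be found in the same time, where $\alpha$ is the independence number.
\end{theorem}
\begin{proof}
For $j=1,\ldots,p-1$ in turn, schedule a maximal independent set $I_j$ of the graph induced by the unscheduled consumers. Each member of $I_j$ has a neighbor in each of $I_1,\ldots,I_{j-1}$ and none in $I_j$, so inductively she buys $j$. At least $n-(p-1)\alpha$ consumers remain. Each of them sees all of the products $1,\ldots,p-1$ and no other, so she would buy $p$. Apply Theorem~\ref{th:demand}.
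\end{proof}

\begin{theorem}\label{th:second}
For every undirected network without isolated nodes, a schedule with at least $c_k'n/2$ sales of product $2$ can be found in $n^{O(k)}$ time.
\end{theorem}
\begin{proof}
Let $L$ be a maximal independent set. If $|L|\le n/2$, schedule $L$. All other consumers would then buy product 2, and Theorem~\ref{th:demand} gives at least $c_kn/2\ge c_k'n/2$ sales.

Otherwise use setting (T2), with the empty schedule $\pi$, with $U=V\setminus L$ and with $R=\{2,\ldots,k\}$. Every node of $L$ has a neighbor, so $f_\pi(U)=|L|>n/2$. Lemma~\ref{lem:core} wins at least $c_k'n/2$ tokens, and each of them is a buyer of product 2.
\end{proof}

For fixed $k$, these theorems give constant-factor approximations for maximizing the sales of product 1 or of product 2. Some dependence on $k$ is necessary, since every schedule of a complete graph sells product 1 exactly $\lceil n/k\rceil$ times.

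For $p\ge3$, the term $(p-1)\alpha$ cannot be dropped or given a smaller coefficient. Take a complete $(p-1)$-partite graph with equal parts, so that $n=(p-1)\alpha$. By induction along any schedule, all consumers in the $j$-th part to be entered buy product $j$. Hence nobody buys $p$.

\begin{remark}
Theorem~\ref{th:demand} uses only (F1) and (F2). It therefore also holds when consumer $u$ values product $j$ at $w_{uj}-x_j(u)$, with arbitrary personal values $w_{uj}$ and a fixed personal tie-breaking order. In that case, let $s_j(u)$ be the largest integer whose addition to $x_p(u)$ leaves $p$ preferred to $j$. In particular, $p$ can be sold to a $c_k$ fraction of the consumers who favor it before any purchase is made.
\end{remark}

\subsection{When the network is directed}\label{sec:dir}
Lemmas~\ref{lem:split} and~\ref{lem:restore} use the symmetry of links. For two products this can be avoided, by letting the two opposite schedules of \cite{ccw} be out of balance by one purchase.

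Let $k=2$. Put $y_v=1$ if $v$ owns product 1, $y_v=-1$ if she owns product 2, and $y_v=0$ if she is unscheduled. Given arbitrary coefficients $a_{uv}\in\{-1,0,1\}$, let $u$ buy product 1 if and only if her {\em score} $\sum_{v\ne u}a_{uv}y_v$ is nonnegative. A directed network of rebels is the case where $a_{uv}=-1$ if $u$ observes $v$, and $a_{uv}=0$ otherwise. Positive coefficients allow for conformists as well.

\begin{theorem}\label{th:dir}
For two products and any such coefficients, two schedules can be found in $O(n^2)$ time such that every consumer buys product $1$ in at least one of them. One of them therefore has at least $n/2$ sales of product $1$.
\end{theorem}
\begin{proof}
Build two partial schedules, and call a consumer {\em untouched} if she is in neither. We maintain that the two scores of every untouched consumer sum to at least $-1$. Initially the sums are zero.

If some untouched consumer has a negative score in one schedule, then her other score is nonnegative, since scores are integers. Schedule her in both. She buys different products in the two, so no sum changes. Otherwise all untouched consumers have two nonnegative scores. Schedule any one of them in the first schedule only. She buys product 1, and all sums remain at least $-1$.

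Each step takes $O(n)$ time, and the consumer it touches buys product 1 in some schedule. When all consumers have been touched, complete the second schedule arbitrarily.
\end{proof}

\section{Regret-proof schedules}\label{sec:regret}
Every undirected network has a stable assignment. Indeed, consider the sum of the values $w_j$ of the products held, minus the number of links whose ends hold the same product. It rises whenever a consumer switches to a product she prefers (compare \cite{kpr}). For two products, some stable assignment is the outcome of a schedule \cite{ccw}. We show that this fails for every $k\ge3$.

\subsection{Stable assignments}
Our networks consist of disjoint independent sets called {\em blocks}. Two blocks are either {\em joined}, meaning that all links between them are present, or have no link between them. Members of a block have the same neighbors, so they hold the same product in any stable assignment.

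There are $k$ pairwise joined {\em anchor} blocks $A_1,\ldots,A_k$. Their common size $H$ is one more than the total number of non-anchor nodes. Every other block has a {\em list} of one or two indices from $\{1,\ldots,k\}$, and is joined to exactly those anchors whose index is not on its list. A similar device for excluding choices appears in \cite{kpr}.

\begin{clm}\label{cl:anchor}
In a stable assignment, the anchors hold distinct products, and every other block holds the product of an anchor whose index is on its list.
\end{clm}
\begin{proof}
If two anchors held the same product, their members would each see at least $H$ copies of it. Some other product would be held by no anchor, and so by fewer than $H$ nodes. This contradicts stability. A non-anchor node now sees fewer than $H$ copies of the product of $A_i$ if $i$ is on her list, and at least $H$ otherwise.
\end{proof}

We say that a node has {\em color} $i$ if she holds the product of $A_i$. For each $a\in\{1,\ldots,k\}$, fix indices $b$ and $c$ such that $a,b,c$ are distinct. An {\em $a$-gadget} has the following seven blocks.
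\begin{center}
\begin{tabular}{l|ccccccc}
block&$P$&$X$&$Q_1$&$Y_1$&$Q_2$&$Y_2$&$Q_3$\\\hline
size&60&4&50&3&40&2&30\\
list&$a,b$&$a,b$&$a,c$&$a,c$&$a,c$&$a,c$&$a,c$
\end{tabular}
\end{center}
Consecutive blocks in the sequence $X,Q_1,Y_1,Q_2,Y_2,Q_3$ are joined, and $P$ is joined to all six. The nine nodes of $X\cup Y_1\cup Y_2$ are {\em light}, and the other nodes of the gadget are {\em heavy}.

The network $G_k$ consists of the anchors and two $a$-gadgets for each $a$. Every light block of one $a$-gadget is joined to every light block of the other. Since $k\ge3$, each block is joined to some anchor, and $G_k$ is connected.

\begin{clm}\label{cl:unique}
In any stable assignment of $G_k$, the light nodes of an $a$-gadget have color $a$, block $P$ has color $b$, and $Q_1,Q_2,Q_3$ have color $c$.
\end{clm}
\begin{proof}
Suppose $P$ has color $a$. Each $Q_i$ sees at least 60 nodes of color $a$ and at most 5 of color $c$, so it has color $c$. Each $Y_i$ then sees at least 70 nodes of color $c$ and at most $60+9$ of color $a$, so it has color $a$. Now $P$ sees at least 5 nodes of color $a$ and at most 4 of color $b$, a contradiction. Hence $P$ has color $b$.

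The other colors follow one after another, by reading this table from left to right.
\begin{center}
\begin{tabular}{l|cccccc}
block&$X$&$Q_1$&$Y_1$&$Q_2$&$Y_2$&$Q_3$\\\hline
neighbors of color $a$&$\le59$&$\ge4$&$\le49$&$\ge3$&$\le39$&$2$\\
neighbors of the other listed color&$\ge60$&$\le3$&$\ge50$&$\le2$&$\ge40$&$0$\\
resulting color&$a$&$c$&$a$&$c$&$a$&$c$
\end{tabular}
\end{center}
The upper bounds for light blocks allow for the nine light nodes of the other $a$-gadget.
\end{proof}

\subsection{Equilibria that no schedule reaches}
The obstacle is that whichever gadget of a pair starts first prevents the other from starting.

\begin{theorem}\label{th:none}
For every $k\ge3$, the connected undirected network $G_k$ has no regret-proof schedule.
\end{theorem}
\begin{proof}
Suppose a schedule has a stable outcome. By Claim~\ref{cl:anchor}, some anchor $A_a$ holds product 1. Consider the two $a$-gadgets, whose colors are given by Claim~\ref{cl:unique}.

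A heavy node does not buy product 1, so at her turn some neighbor already owns it. Her only neighbors of color $a$ are light nodes of her own gadget. Hence the first node scheduled in each of the two gadgets is light.

Let $v$ be the later of these two first nodes. She is adjacent to the earlier one, so she sees product 1 at her turn. If $v\in X$, all her neighbors of color $b$ lie in her own gadget. If $v\in Y_1\cup Y_2$, the same is true of color $c$. In either case there is a product that she does not see at all. So she does not buy product 1, contrary to Claim~\ref{cl:unique}.
\end{proof}

In Appendix~\ref{ap:np} we let a satisfying assignment of a formula supply the missing start. This gives the following.

\begin{theorem}\label{th:np}
For every fixed $k\ge3$, it is NP-complete to decide whether a connected undirected network has a regret-proof schedule.
\end{theorem}

\section{Conclusion}
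The two goals studied in \cite{ccw} behave differently when more products are offered on an undirected network. A constant market share can still be secured for the best product and, if no consumer is isolated, for the second best. Regret-proof schedules may cease to exist as soon as there is a third product.

For product 1, the optimal share lies between $k^{-O(k)}$ and $1/k$. We do not know whether $1/k$ can always be attained for $k\ge3$. It also remains to extend the linear guarantee to directed networks with an arbitrary fixed number of products.

\appendix
\section*{APPENDIX}
\section{Proof of Theorem \ref{th:np}}\label{ap:np}
A schedule can be checked in polynomial time, so the problem is in NP. We reduce from 3SAT. Let the formula have $m\ge1$ clauses, each with three distinct literals, and put $h=2m+11$.

\paragraph{Construction.}
Start from $G_k$. For each $a$, with its associated indices $b$ and $c$, add separate copies of the following blocks.
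\begin{itemize}
\item Two blocks $F$ and $F'$ with list $\{b\}$, of sizes $2h$ and $2m-1$.
\item For each literal, a block of size $h$ with list $\{b,c\}$. The blocks of opposite literals are joined.
\item For each clause, a block of size 2 with list $\{b,c\}$, joined to $F$ and to its three literal blocks.
\item A block $W$ of size 10 with list $\{b,c\}$, joined to $F'$, to all clause blocks, and to the block $X$ of both $a$-gadgets.
\end{itemize}
The anchors are enlarged and joined to the new blocks as prescribed in Section~\ref{sec:regret}. The network is connected and has polynomial size. Claim~\ref{cl:anchor} still holds. So does Claim~\ref{cl:unique}, because the only gadget blocks joined to a new block are the blocks $X$, and $W$ cannot have color $a$.

\paragraph{Schedule.}
Suppose the formula has a satisfying assignment. We schedule whole blocks, one at a time. Start with $A_1,\ldots,A_k$, so that $A_i$ buys product $i$. From then on every block buys a product on its list. For each $a$, proceed as follows.

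Schedule $F$ and $F'$, which buy $b$. Of two opposite literal blocks, the one scheduled first buys $\min\{b,c\}$ and the second buys $\max\{b,c\}$. Schedule each such pair in the order that gives $b$ to the true literal. Each clause block now sees at least $3h$ copies of $b$ and at most $2h$ of $c$. Schedule these blocks, which buy $c$. Then schedule $W$, which sees $2m$ copies of $c$ and $2m-1$ of $b$, and buys $b$.

Finally schedule each $a$-gadget in the order $X,P,Q_1,Y_1,Q_2,Y_2,Q_3$. A light block sees at most 9 copies of $a$ and at least 10 of its other listed product. A heavy block sees some copies of $a$ and none of its other listed product. So the purchases are $a,b,c,a,c,a,c$.

We check that the outcome is stable. An anchor sees no copy of its own product and at least $H$ copies of every other. For the remaining blocks only listed products matter, which settles $F$ and $F'$. The other blocks have the following counts.
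\begin{center}
\begin{tabular}{l|ccccc}
block&literal&clause&$W$&light&heavy\\\hline
copies of its own product&$\le2m$&$\le2h$&$2m-1$&$9$&$0$\\
copies of the other listed product&$\ge h$&$\ge3h$&$2m$&$\ge60$&$\ge2$
\end{tabular}
\end{center}
Hence the schedule is regret-proof.

\paragraph{Assignment.}
Suppose there is a regret-proof schedule. Let $A_a$ hold product 1 in its outcome, and consider the blocks belonging to $a$. If $W$ had color $c$, then all neighbors of color $b$ of each block $X$ would lie in its own gadget. The proof of Theorem~\ref{th:none} would then give a contradiction. So $W$ has color $b$.

It follows that all clause blocks have color $c$. Otherwise $W$ would see at least $2m+1$ nodes of color $b$ and at most $2m-2$ of color $c$. Opposite literal blocks have different colors, since otherwise each would see at least $h$ nodes of its own color and at most $2m$ of the other listed color. Declare a literal true if its block has color $b$.

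The block of a clause with no true literal would see at least $3h$ nodes of its own color $c$, and only $2h+10<3h$ of color $b$. This contradicts stability, so the formula is satisfied.\qed

\section{Time complexity in Lemma \ref{lem:core}}\label{ap:time}
Apart from the recursion, only Step~\ref{st:M} of Algorithm~\ref{alg} needs attention. The analysis uses the choice of $M_i$ in exactly two inequalities:
\begin{itemize}
\item[(a)] the set $Z_i'$ produced in Step~\ref{st:Z} of stage $i$ has value at most $2f(M_i)$;
\item[(b)] each of the two sets of bad nodes produced in the proof of Claim~\ref{cl:key} for stage $i+1$ has value at most $2f(M_i)$.
\end{itemize}
All these sets are explicitly computed $t_i$-sparse subsets of $U_{i-1}$.

We therefore begin each new stage with $M_i=\emptyset$, and test (a) and (b) as soon as the relevant sets are available. If a set fails its test, we undo the computation back to Step~\ref{st:M} of stage $i$, and take that set as the new $M_i$. This affects only the seller's planning, as no consumer has yet been approached. When the round returns, every inequality used in Claims~\ref{cl:key} and~\ref{cl:gain} has been verified for the current sets.

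It remains to count the executions of Step~\ref{st:M} in one round. With an execution in stage $i$, associate the sequence $(e_0,\ldots,e_i)$, where $e_h$ is the number of binary digits of $f(M_h)$, and $e_h=0$ if $f(M_h)=0$. Entering a new stage appends an entry. A failed test truncates the sequence at some position and strictly increases the entry there. So the sequences increase strictly in lexicographic order, where a sequence precedes its proper extensions.

There are at most $n$ tokens, so all entries lie between 0 and $\lfloor\log_2n\rfloor+1$. By Step~\ref{st:stop}, we have $e_0<e_1<\cdots<e_{i-1}$. A sequence is thus determined by a subset of this range and one final entry. This allows $O(n\log n)$ sequences.

A call of Lemma~\ref{lem:core} runs at most $n$ rounds. Each execution of Step~\ref{st:M} leads to at most one recursive call before the next such execution, and to $2^k(kn)^{O(1)}$ other steps. If $T_r$ bounds the time for $|R|=r$, then $T_0$ is polynomial and
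\[
T_r\le O(n^2\log n)\,\bigl(T_{r-1}+2^k(kn)^{O(1)}\bigr).
\]
For $n\ge2$, this gives $T_{k-1}=n^{O(k)}$.\qed

\end{document}
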